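# Lifting techniques for identifying sigmoidal and related nonlinear networks at any sampling period

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifting method of Mauroy and Goncalves is intended for slowly sampled data, but their convergence theorems require the sampling period to tend to zero. We show that for several standard classes of nonlinear networks the period can be arbitrary. The data are snapshot pairs with independent initial states, uniform in a cube, and the measurement noise has a known level.

For every $\tanh$ network with bounded parameters and decay rates bounded below, a rescaled lifted correlation between two nodes gives the weight of their direct link to any prescribed accuracy. Process noise and any number of hidden nodes are allowed. For $n$ nodes this takes $O(\log n)$ pairs if the weight matrix has bounded absolute row sums. It takes $O(n)$ pairs, for accuracy in normalized Frobenius norm, if the matrix has bounded spectral norm.

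A second method treats fully measured deterministic networks of bounded in-degree. It applies to $\tanh$ networks, and to networks built from a known analytic library that leave a cube invariant and have a known equilibrium with diagonal Jacobian. From any initial guess, and at polynomial cost per step, it converges to the exact vector field using $O(\log n)$ noise-free pairs. With $K$ noisy pairs its error is $O(\sqrt{\log n/K})$. The constants depend on the sampling period, are not estimated, and may be very large.

## I. Introduction

Reconstructing a continuous-time network is difficult when consecutive measurements are far apart. Regression on time derivatives [2] is then unavailable, and fitting simulated trajectories is a nonconvex problem. Moreover, an influence can cross many links between two measurements, so that direct and indirect interactions are mixed.

Mauroy and Goncalves [1] proposed to lift the snapshots, fit a matrix approximation of the Koopman operator, and take its logarithm. Their aim was a linear method for low sampling rates, large networks and small datasets. Their theorems, however, concern the limit of a vanishing sampling period, without noise and with all states measured. They leave open the choice of logarithm at low rates, consistency under measurement noise, error bounds, and hidden nodes.

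Later work has mostly described the obstacle. Linear systems obey a Nyquist-type bound on the sampling period [3], which was extended to nonlinear systems through the Koopman spectrum [4]. The logarithm can be avoided by integrating along observed trajectories [6], and irregular sampling can reduce aliasing [7]. The closest positive result is due to Ishikawa [5]. It recovers an analytic vector field at a fixed period from noise-free data near an equilibrium with real eigenvalues, in a fixed dimension.

On the network side, logarithmic sample complexity is known for finely sampled linear diffusions [8], and subsampled linear models can be identified from non-Gaussian noise [9]. The weights of a recurrent neural network are generically determined by its continuous input–output behavior [10], and can be estimated from time derivatives [11]. Recent work relates correlations to connectivity in large networks through mean-field arguments [12], [13]. We know of no earlier guarantee for these nonlinear networks that holds at every sampling period, for every choice of bounded weights, with constants independent of the network size.

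This paper gives two such guarantees, for independent random initial states and a known level of measurement noise.

- **Theorem 1** concerns $\tanh$ networks with bounded parameters and decay rates bounded below. It estimates the weight of a link from the snapshots of its two endpoints alone. The rest of the network may be hidden, noisy, dense or chaotic. The number of samples has the same order in $n$ as is necessary under continuous observation.
- **Theorem 2** concerns fully measured deterministic networks of bounded in-degree, in two classes defined in Section IV. It gives a globally convergent iteration, which is exact for noise-free data and consistent for noisy data. It covers competitive Lotka–Volterra networks and, for noise-free data, gene networks with Hill kinetics.

The mechanism behind Theorem 1 is the following. Suppose that a node starts from a very large value. Its output is saturated, and nearly all of its small departure from saturation occurs just before the second snapshot. The node therefore emits a short pulse, which has time to reach only its direct successors. Such initial states never occur in the data. However, the Koopman operator depends analytically on each initial coordinate, in a strip whose width does not depend on $n$. The outcome of this virtual experiment is thus approximated by a fixed linear functional of the lifted data.

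Analytic continuation was used by Fefferman [14] to identify feedforward $\tanh$ networks. Our second method also borrows the correction of a model by simulated residuals [15], [16], and a search over conditioning sets in the manner of [17].

The results describe the dependence on $n$ and $K$. Analytic continuation is severely ill-conditioned [18], so the constants should be expected to grow very quickly with the sampling period and the required accuracy. We do not claim that the methods are practical as they stand.

Section II states the problem and proves a continuation lemma. Sections III and IV present the two methods with their proofs. Section V gives examples, including a lower bound for quadratic networks, and Section VI concludes.

## II. Identification from slowly sampled snapshots

### A. Problem statement

We consider a network with state $x\in\mathbb R^n$ and fix an arbitrary sampling period $T>0$. The data come from $K$ independent experiments. In each one, the initial state $x_k$ is uniform on $I^n$, where $I$ is a known compact interval of positive length. The state at time $T$ is $y_k$.

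As in [1], we measure
$$\tilde x_{k,i}=x_{k,i}(1+v_{k,i}),\qquad \tilde y_{k,i}=y_{k,i}(1+v'_{k,i}),$$
where the $v,v'$ are independent centered Gaussian variables with known standard deviation $\sigma_{meas}\ge0$. We write $c_l=\mathbb E(1+v)^l$ and note that $c_l\ge1$.

Uniformity of the initial law is needed only for Theorem 1(b). Elsewhere, independent coordinates with a common known positive density on $I$ suffice.

The letters $C,c$ and the symbol $O(\cdot)$ denote constants that may depend on $T$, $I$, $\sigma_{meas}$, the model class and the stated accuracies. **They never depend on $n$ or on the particular network.** Failure probabilities are denoted by $\gamma\in(0,1/2)$.

### B. Koopman operator

The Koopman operator maps an observable $f$ to
$$Uf(x)=\mathbb E[f(x(T))\mid x(0)=x].$$
For $f(x)=x_i^l$ and any bounded function $\chi$,
$$\mathbb E\big[c_l^{-1}\tilde y_i^{\,l}\,\chi(\tilde x)\big]=\mathbb E\big[Uf(x)\,\chi(\tilde x)\big].\tag{1}$$
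Averages of lifted snapshots therefore estimate linear functionals of $Uf$ without bias. In [1] the test functions $\chi$ are chosen to project $Uf$ on a basis. We choose them to evaluate $Uf$ away from the data.

### C. Continuation in the lifted space

**Lemma 1.** Let $\Omega\subset\mathbb C$ be a bounded open rectangle containing $I$, let $\xi\in(\Omega\cap\mathbb R)^s$, and let $\eta>0$. There is a bounded function $\chi_\xi:\mathbb R^s\to\mathbb R$ such that
$$\big|g(\xi)-\mathbb E[g(x)\chi_\xi(\tilde x)]\big|\le\eta\sup_{\Omega^s}|g|$$
for every bounded holomorphic $g$ on $\Omega^s$ that is real at real points. Here $x$ is uniform on $I^s$ and $\tilde x$ is its noisy measurement.

*Proof.* Consider the Hilbert space of square-integrable holomorphic functions on $\Omega^s$. For each multi-index $\beta$, the functional
$$g\mapsto\mathbb E[g(x)\tilde x^\beta]=c_{\beta_1}\cdots c_{\beta_s}\mathbb E[g(x)x^\beta]$$
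is continuous. If all of them vanish at $g$, then $g=0$ on $I^s$ by the Weierstrass theorem, and hence on $\Omega^s$. Their span is therefore dense in the dual space.

Evaluation at $\xi$ is continuous, and the Hilbert norm is bounded by a multiple of the supremum norm. So some polynomial $\chi$ satisfies the inequality with $\eta/2$. Take its real part, and clip it at a level high enough to change it by at most $\eta/2$ in mean absolute value. ∎

The best polynomial of a given degree solves a linear least squares problem that involves neither the data nor the network.

## III. A pairwise lifting method for sigmoidal networks

### A. Description of the method

Consider the network
$$dx_i=(-a_ix_i+u_i)\,dt+\sigma_i\,dB_i,\qquad u_i=b_i+\sum_{j=1}^n w_{ij}\tanh x_j,\tag{2}$$
where the $B_i$ are independent Brownian motions. All parameters are unknown. For a known $\Lambda\ge1$ and a known $p\in\{2,\infty\}$, we assume
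$$\Lambda^{-1}\le a_i\le\Lambda,\qquad |b_i|\le\Lambda,\qquad 0\le\sigma_i\le\Lambda,\qquad\|W\|_p\le\Lambda,\tag{3}$$
where $\|W\|_p$ is the operator norm on $\ell^p$. The case $p=\infty$ includes networks of bounded in-degree with bounded weights. The case $p=2$ includes dense networks with weights of order $n^{-1/2}$, such as the chaotic networks of [22]. Only the nodes of a set $\mathcal O$ are measured.

*1) First step: a virtual experiment.* Fix a node $j$. Let $x^\xi(t)$ be the solution with $x_j(0)=\xi$, the other initial coordinates and the noise being unchanged. Define
$$m_{ij}(\xi)=\mathbb E\,x_i^\xi(T),\qquad r_j(\xi)=\mathbb E\,e^{-2x_j^\xi(T)}.$$

*2) Second step: a formula for the weights.* We will show that for large $\lambda$ and $i\ne j$,
$$w_{ij}\approx\kappa_j\,[m_{ij}(2\lambda)-m_{ij}(\lambda)],\qquad
\kappa_j=\frac{m_{jj}(\lambda)\,\log\big(\lambda/m_{jj}(\lambda)\big)}{T\,r_j(\lambda)}.\tag{4}$$

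*3) Third step: lifting of the data.* Lemma 1 replaces each expectation in (4) by an average over the available snapshots. This uses three bounded functions $\chi,\psi_1,\psi_2$, which are the same for all nodes and all networks.

### B. Algorithm

**Algorithm 1** (pairwise lifting method).

*Input:* snapshots of the nodes in $\mathcal O$; the number $\lambda$; the functions $\chi,\psi_1,\psi_2$.

1. For $i\neq j$ in $\mathcal O$, compute $Z_{ij}=\frac1K\sum_k\tilde y_{k,i}\,\chi(\tilde x_{k,j})$.
2. Compute $\hat m_j=\frac1K\sum_k\psi_1(\tilde x_{k,j},\tilde y_{k,j})$ and $\hat r_j=\frac1K\sum_k\psi_2(\tilde x_{k,j},\tilde y_{k,j})$.
3. Set $\hat\kappa_j=\hat m_j\log(\lambda/\hat m_j)/(T\hat r_j)$ if $\hat m_j,\hat r_j>0$, and $\hat\kappa_j=0$ otherwise.
4. Output $\hat w_{ij}=\hat\kappa_jZ_{ij}$, after Euclidean projection of each column on the $\ell^p$ ball of radius $\Lambda$.

The cost is $O(K|\mathcal O|^2)$.

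### C. Theoretical results

Fix $M\ge4\Lambda^2T$. Call node $j$ *regular* if $\int_0^T(\mathbb Eu_j(t))^2dt\le M$ under the law of the data. If $p=\infty$, then $|u_j|\le2\Lambda$ and every node is regular. If $p=2$, then $\|u\|_2\le2\Lambda\sqrt n$, so at most $4\Lambda^2Tn/M$ nodes are not regular.

**Proposition 1.** Assume (3). There are constants $\lambda_0,C$, depending also on $M$, such that for every regular $j$ and every $\lambda\ge\lambda_0$,
$$\Big\|\big(\kappa_j[m_{ij}(2\lambda)-m_{ij}(\lambda)]-w_{ij}\big)_{i\ne j}\Big\|_p\le C\lambda^{-1/2}.$$

*Proof.* The constants in this proof do not depend on $\xi$ or $\lambda$. Write $w=(w_{ij})_{i\ne j}$ and $a=a_j$.

*Comparison with a saturated node.* Let $x^\infty$ solve the equations of the nodes $i\ne j$ with $\tanh x_j$ replaced by $1$. For real $\xi$, put
$$z^\xi=(x_i^\infty-x_i^\xi)_{i\ne j},\qquad\tau^\xi(t)=1-\tanh x_j^\xi(t)\in(0,2).$$
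The noise cancels in $z^\xi$. Hence $z^\xi(0)=0$ and $\dot z^\xi=w\,\tau^\xi+R$, where $\|R\|_p\le2\Lambda\|z^\xi\|_p$. Since $\|w\|_p\le\Lambda$, Gronwall's inequality gives
$$\|z^\xi(t)\|_p\le C\int_0^t\tau^\xi(s)\,ds.\tag{5}$$
Integrating the equation and using (5), we obtain
$$\Big\|z^\xi(T)-w\int_0^T\tau^\xi(t)\,dt\Big\|_p\le C\int_0^T(T-t)\,\tau^\xi(t)\,dt.\tag{6}$$

*Moments of node $j$.* Write $x_j^\xi(t)=\xi e^{-at}+\zeta(t)$, where
$$\zeta(t)=\int_0^te^{-a(t-s)}\big(u_j^\xi(s)\,ds+\sigma_j\,dB_j(s)\big).$$
We claim that for each $b>0$,
$$\mathbb Ee^{b|\zeta(t)|}\le C_b,\qquad\mathbb E|\zeta(T)-\zeta(t)|^2\le C(T-t).\tag{7}$$
For $p=\infty$ this holds because $|u_j^\xi|\le2\Lambda$.

Let $p=2$. The trajectory in the data is $x^\xi$ with $\xi=x_j(0)$. By (5), $\|z^\xi\|_2\le C$ for all real $\xi$, so $|u_j^\xi-u_j|\le C$. By Gronwall's inequality, $u_j(t)$ is a $C$-Lipschitz function of the initial state in the Euclidean norm, and of the Brownian path in the Cameron–Martin norm. A uniform variable is a Lipschitz function of a standard Gaussian variable. Gaussian concentration [19] therefore gives
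$$\mathbb E\exp\big(b\,|u_j^\xi(t)-\mathbb Eu_j(t)|\big)\le C_b.$$
Together with regularity of $j$, this yields the first bound in (7) by Jensen's inequality, and the second by the Cauchy–Schwarz inequality.

*Shape of the pulse.* Take $\xi=\lambda$, and set $\mu=\lambda e^{-aT}$ and $\theta(t)=\mathbb Ee^{-2\zeta(t)}$. By (7),
$$c\le\theta(t)\le C,\qquad|\theta(T)-\theta(t)|\le C\sqrt{T-t}.$$
Also,
$$r_j(\lambda)=e^{-2\mu}\theta(T),\qquad m_{jj}(\lambda)=\mu+O(1).\tag{8}$$
For every real $x$ we have $0\le2e^{-2x}-(1-\tanh x)\le2e^{-4x}$. It follows that for $0\le s\le T$,
$$\mathbb E\tau^\lambda(T-s)=2r_j(\lambda)\,e^{-2\mu(e^{as}-1)}\big(1+O(\sqrt s+e^{-2\mu})\big).$$
The substitution $s'=e^{as}-1$ gives
$$\int_0^Te^{-2\mu(e^{as}-1)}ds=\frac{1+O(1/\mu)}{2a\mu}.$$
Since $e^{as}-1\ge as$, the same integral with an extra factor $\sqrt s$ is $O(\mu^{-3/2})$, and with an extra factor $s$ it is $O(\mu^{-2})$. Taking expectations in (6), we find
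$$\Big\|\mathbb Ez^\lambda(T)-\frac{r_j(\lambda)}{a\mu}\,w\Big\|_p\le C\,r_j(\lambda)\,\mu^{-3/2}.$$

The same estimate at $2\lambda$ gives $\|\mathbb Ez^{2\lambda}(T)\|_p\le Ce^{-4\mu}$. By (8),
$$\kappa_j=\frac{a\mu}{r_j(\lambda)}\big(1+O(1/\mu)\big).$$
Finally, $m_{ij}(2\lambda)-m_{ij}(\lambda)=\mathbb Ez_i^\lambda(T)-\mathbb Ez_i^{2\lambda}(T)$ for $i\neq j$, and $\mu\ge\lambda e^{-\Lambda T}$. The result follows. ∎

**Theorem 1.** Fix $T$, $\Lambda$, $I$, $\sigma_{meas}$, $p$ and $\varepsilon\in(0,1)$. There exist $\lambda$, bounded functions $\chi,\psi_1,\psi_2$, and a constant $C$ such that the following holds for every $n$, every network (2) satisfying (3), and every set $\mathcal O$ of measured nodes.

(a) If $p=\infty$ and $K\ge C\log(|\mathcal O|/\gamma)$, then with probability at least $1-\gamma$, Algorithm 1 gives
$$\max_{i\ne j\in\mathcal O}|\hat w_{ij}-w_{ij}|\le\varepsilon.$$

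(b) If $p=2$ and $K\ge Cn$, then Algorithm 1 gives
$$\frac1n\,\mathbb E\sum_{i\ne j\in\mathcal O}(\hat w_{ij}-w_{ij})^2\le\varepsilon^2.$$

*Proof.* Take $M=64\Lambda^4T/\varepsilon^2$. Fix $\lambda$ so large that the error in Proposition 1 is at most $\varepsilon/4$ and that $m_{jj}(\lambda)\ge1$ for regular $j$. From now on, constants may depend on $\lambda$.

For regular $j$, (8) places $m_{jj}(\lambda)$ and $r_j(\lambda)$ in a fixed compact subset of $(0,\infty)$. By (5), the vector $(m_{ij}(2\lambda)-m_{ij}(\lambda))_{i\neq j}$ is bounded in $\ell^p$. Hence there is $\eta>0$ such that, if these two numbers and the measured part of this vector are estimated within $2\eta$, then column $j$ has error at most $\varepsilon/2$ in $\ell^p$. The final projection does not increase this error.

*Analyticity.* On the strip $|\operatorname{Im}x|\le\pi/4$, the function $\tanh$ is holomorphic and $2$-Lipschitz. Compare $x^\xi$ with the real solution $x^{\operatorname{Re}\xi}$, using variation of constants and Gronwall's inequality. This shows that all coordinates stay in the strip up to time $T$ whenever
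$$|\operatorname{Im}\xi|<\delta:=\tfrac\pi4e^{-2\Lambda T}.$$
For each noise path, $x^\xi(T)$ is therefore holomorphic in this range of $\xi$, and
$$\|x^\xi(T)-x^{\xi'}(T)\|_p\le e^{2\Lambda T}|\xi-\xi'|.\tag{9}$$
Let $\Omega$ be a bounded open rectangle in $\{|\operatorname{Im}\xi|<\delta\}$ containing $I$, $\lambda$ and $2\lambda$.

*Choice of $\chi$.* Take $\chi_{2\lambda}-\chi_\lambda$ from Lemma 1 with accuracy $\eta'$, and subtract its mean to obtain $\chi$. That mean is at most $2\eta'$ in absolute value, as the case $g=1$ shows. Thus
$$|g(2\lambda)-g(\lambda)-\mathbb E[g(x_j)\chi(\tilde x_j)]|\le4\eta'\sup_\Omega|g|.$$
Apply this to $g(\xi)=\sum_i\ell_i(m_{ij}(\xi)-m_{ij}(\lambda))$, where $\ell$ is any real unit vector of the norm dual to $\ell^p$. By (9), $|g|\le C$ on $\Omega$. Using (1) and $\mathbb E\chi=0$, we get
$$\big\|\big(\mathbb EZ_{ij}-m_{ij}(2\lambda)+m_{ij}(\lambda)\big)_i\big\|_p\le C\eta',$$
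which is at most $\eta$ for small $\eta'$.

*Choice of $\psi_1,\psi_2$.* By (7) and (9), each function $\xi\mapsto\mathbb E[x_j^\xi(T)^l]$ is holomorphic and bounded on $\Omega$, uniformly over regular nodes. By Lemma 1 and (1), its value at $\lambda$ is approximated to any accuracy by $\mathbb E[c_l^{-1}\tilde y_j^{\,l}\chi^{(l)}(\tilde x_j)]$, for some bounded $\chi^{(l)}$. The case $l=1$ gives $m_{jj}(\lambda)$.

For $r_j(\lambda)$, truncate the Taylor series of the exponential at degree $l_0$. The mean error is at most $2^{-l_0}\mathbb Ee^{4|x_j^\lambda(T)|}\le C2^{-l_0}$. Then treat each monomial as above.

The two resulting functions of $(\tilde x_j,\tilde y_j)$ have uniformly bounded second moments. Clipping them at a high level gives bounded $\psi_1,\psi_2$ with bias at most $\eta$.

*Sampling error.* In case (a), $y_i$ is a bounded variable plus a Gaussian variable of bounded variance. So $\tilde y_i\chi(\tilde x_j)$ is uniformly subexponential. By Bernstein's inequality and a union bound, all averages lie within $\eta$ of their means, except with probability $C|\mathcal O|^2e^{-cK}$. This proves (a).

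In case (b), $\mathbb E\|\tilde y\|_2^2\le Cn$. By Chebyshev's inequality, one of the three sampling errors of a given column exceeds $\eta$ with probability at most $Cn/K$. Every column has squared error at most $4\Lambda^2$, and the fraction of nonregular nodes is at most $\varepsilon^2/(16\Lambda^2)$. The normalized mean squared error is therefore at most $\varepsilon^2/4+\varepsilon^2/4+Cn/K$. This proves (b). ∎

*Remark 1 (Hidden nodes).* Every finite network (2) with positive $a_i$ satisfies (3) with $p=\infty$ for some $\Lambda$. Letting $\varepsilon\to0$ shows that the law of $(\tilde x_j,\tilde y_j,\tilde y_i)$ determines $w_{ij}$ exactly, whatever the number of hidden nodes. If all nonzero weights exceed $2\varepsilon$ in absolute value, thresholding in case (a) returns exactly the signed links between distinct measured nodes. ⋄

*Remark 2 (Number of samples).* For small $\varepsilon$, the orders $\log n$ and $n$ are necessary even if whole trajectories are recorded. Take $\sigma_i=1$. By Girsanov's theorem, the relative entropy of one trajectory with respect to the uncoupled network is $\frac12\mathbb E\int_0^T\|W\tanh x\|_2^2dt$. This is at most $T/2$ for each network with a single unit link. It is at most $Tn/2$ on the ball $\|W\|_2\le1$, which contains $e^{cn^2}$ scaled sign matrices with zero diagonal at mutual Frobenius distance at least $c\sqrt n$. Fano's inequality gives both lower bounds. ⋄

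## IV. An iterative lifting method for exact identification

Algorithm 1 has a bias, which is made small but not removed. We now remove it for deterministic networks of bounded in-degree in which all nodes are measured. The same construction applies to other libraries.

### A. Description of the method

Fix an integer $\Delta$, a compact interval $J\supseteq I$, and a finite-dimensional space $\mathcal H$ of real-analytic functions on a neighborhood of $J^\Delta$. Set
$$\|F\|=\max_i\sup_{I^n}|F_i|.$$
Let $\mathcal N$ be the set of vector fields with $\|F\|\le\Lambda$ that leave $J^n$ forward invariant and whose components have the form
$$F_i(x)=h(x_{j_1},\dots,x_{j_\Delta}),\qquad h\in\mathcal H.$$
Both $h$ and the indices depend on $i$ and are unknown. Invariance means that $F_i\le0$ on the upper $i$th face of the cube and $F_i\ge0$ on the lower one. We write $\varphi_F$ for the time-$T$ map of $\dot x=F(x)$.

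We consider two model classes.

- **Class A** assumes $0\in J$. It consists of the $F\in\mathcal N$ with $F(0)=0$ and $DF(0)$ diagonal. The origin may be unstable and may lie outside $I^n$.
- **Class B** consists of the networks (2)–(3) with $p=\infty$ and $\sigma_i=0$, in which each equation involves at most $\Delta$ states. It is contained in a set of the form $\mathcal N$ for every $J=[-R,R]\supseteq I$ with $R\ge2\Lambda^2$.

In both classes the constraints act on each component separately, and they are convex once its indices are chosen.

After renumbering variables, every difference $F_i-F_i'$ belongs to one finite-dimensional space of analytic functions of $2\Delta$ variables. Hence $\|F-F'\|$ is equivalent, uniformly in $n$, to each of the following:

- the supremum of the $|F_i-F'_i|$ on a small complex neighborhood of $J^n$;
- in class A, the largest difference of Taylor coefficients at $0$ up to some fixed degree $d\geq1$;
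- in class B, the largest difference of parameters.

Each iteration improves a current model $F'$ of the true field $F$.

*1) First step: lifting of the residuals.* If $\sigma_{meas}=0$, let $x_k'=\tilde x_k'=x_k$. Otherwise, draw once an artificial sample $(x_k',\tilde x_k')_{k\le K}$ with the law of $(x_k,\tilde x_k)_{k\le K}$. For a set of nodes $S$ and a point $\xi\in J^n$, compute
$$Z_{i,S}(\xi)=\frac1K\sum_k\Big[\tilde y_{k,i}\,\chi_{\xi_S}(\tilde x_{k,S})-\varphi_{F',i}(x_k')\,\chi_{\xi_S}(\tilde x'_{k,S})\Big].\tag{10}$$
The subscript $S$ selects coordinates. The test functions come from Lemma 1, and equal $1$ when $S$ is empty.

*2) Second step: evaluation of the flow.* The nodes that influence $i$ are unknown. For a fixed integer $D$, we estimate $g=\varphi_F-\varphi_{F'}$ at $\xi$ by
$$\hat g_i(\xi)=\max_{|S|\le D}\ \min_{|S'|\le D}Z_{i,S\cup S'}(\xi).\tag{11}$$

*3) Third step: identification of the vector field.* We use a vector $q(F)$ of features of the flow. In class A, the features are the Taylor coefficients of $\varphi_F$ at $0$ of degrees $1,\dots,d$. In class B, they are
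$$q_i^0=e^{-a_iT},\qquad q_i(s)=\frac{1-e^{-a_iT}}{a_i}\Big(b_i+\sum_jw_{ij}s_j\Big),$$
where $s\in\{\pm1\}^n$ has at most one negative entry. Lemma 4 provides a linear map $\ell$ that approximates differences of features from values of $g$, and a map $\Theta$ that recovers a model from its features.

### B. Algorithm

**Algorithm 2** (iterative lifting method).

*Input:* snapshots of all nodes; any initial model $F^{(0)}$ in the class.

For $t=0,1,2,\dots$, with $F'=F^{(t)}$:

1. Integrate $F'$ over one period from the points $x_k'$.
2. Compute (10) and (11) at the points $\xi$ used by $\ell$.
3. Set $F^{(t+1)}=\Theta\big(q(F')+\ell(\hat g)\big)$.

### C. Theoretical results

The essential point is that every approximation error is proportional to $\|F-F'\|$. The second part of the next lemma is a propagation bound of Lieb–Robinson type [20].

**Lemma 2.** There is a bounded open rectangle $\Omega\supset J$ such that, for all $F,F'\in\mathcal N$, each $g_i=\varphi_{F,i}-\varphi_{F',i}$ is holomorphic on $\Omega^n$ and bounded there by $C\|F-F'\|$.

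Moreover, for every $\eta>0$ there is $D$ with the following property. For all $F,F'$ and $i$, there is a set $S^*$ of at most $D$ nodes such that
$$|g_i(x)-g_i(x')|\le\eta\|F-F'\|$$
whenever $x,x'\in J^n$ agree on $S^*$.

*Proof.* Let $\rho=\|F-F'\|>0$ and $F^z=F'+z(F-F')$. For $z\in[0,1]$, the field $F^z$ leaves $J^n$ invariant.

Let $z$ be complex and within distance $r/\rho$ of some $z_0\in[0,1]$, with $r\le1$. On a fixed complex neighborhood of $J^n$, the field $F^z$ is within $Cr$ of $F^{z_0}$ and is $C$-Lipschitz for the maximum norm. By Gronwall's inequality, we can fix $r$ and $\Omega$ so that its solutions starting in $\Omega^n$ stay in this neighborhood up to time $T$. Then $\varphi_{F^z}(x)$ is holomorphic and bounded in $(z,x)$. Cauchy's estimate bounds its $z$-derivative on $[0,1]$ by $C\rho$, which proves the first claim.

Let $S_l$ be the set of nodes from which $i$ can be reached in at most $l$ steps in the union of the graphs of $F$ and $F'$. Then $|S_l|\le(2\Delta+1)^l$. Suppose that $x,x'$ agree on $S_L$, and let $e_l(t)$ be the largest difference on $S_l$ between the corresponding solutions of $F^z$. We have $e_L\le C$, and $e_l(t)\le C\int_0^te_{l+1}$ for $l<L$. Hence
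$$|\varphi_{F^z,i}(x)-\varphi_{F^z,i}(x')|\le C\,(CT)^L/L!.$$
Cauchy's estimate in $z$ now gives $|g_i(x)-g_i(x')|\le C\rho\,(CT)^L/L!$. Take $L$ large and $S^*=S_L$. ∎

Put $\epsilon_K=\sqrt{\log(n/\gamma)/K}$ if $\sigma_{meas}>0$, and $\epsilon_K=0$ otherwise.

**Lemma 3.** Let $\Xi\subset J$ be finite and let $\eta>0$. One can choose $D$, the test functions and $C$ so that the following holds for every $F\in\mathcal N$. If $K\ge C\log(n/\gamma)$, then with probability at least $1-\gamma$,
$$|\hat g_i(\xi)-g_i(\xi)|\le\eta\|F-F'\|+C\epsilon_K\tag{12}$$
simultaneously for all $F'\in\mathcal N$, all $i$ and all $\xi\in\Xi^n$. If $\sigma_{meas}=0$, the event can be chosen independently of $F$.

*Proof.* Write $\rho=\|F-F'\|$, and take $D$ from Lemma 2 with accuracy $\eta/3$. For $|S|\le2D$, let $G_S$ be the average of $g_i$ over the initial coordinates outside $S$. It is holomorphic and bounded by $C\rho$ on $\Omega^{|S|}$. Lemma 1 gives finitely many bounded test functions such that
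$$\big|\mathbb E[g_i(x)\chi_{\xi_S}(\tilde x_S)]-G_S(\xi_S)\big|\le\eta\rho/3.$$
If $S\supseteq S^*$, we also have $|G_S(\xi_S)-g_i(\xi)|\le\eta\rho/3$.

Next, split (10) as
$$Z_{i,S}(\xi)=\frac1K\sum_kg_i(x_k')\chi_{\xi_S}(\tilde x'_{k,S})+E_{i,S}(\xi_S),$$
where $E_{i,S}$ is the value of (10) for $F'=F$. This term vanishes if $\sigma_{meas}=0$. Otherwise it is an average of independent centered sub-Gaussian variables, and it does not depend on $F'$. There are at most $Cn^{2D+1}$ such terms. So all are bounded by $C\epsilon_K$ with probability at least $1-\gamma/2$.

For the first term, consider the uniformly bounded family of all functions $g_i/\rho$, as $F\neq F'$ and $i$ vary. Fix $\eta'>0$. By Lemma 2, each member is within $\eta'$ on $J^n$ of a function of at most $D'=D'(\eta')$ coordinates, obtained by freezing the others. These functions are holomorphic and uniformly bounded in their remaining variables. By Montel's theorem, the family therefore has a $2\eta'$-net in the supremum norm on $J^n$ with at most $Cn^{D'}$ elements.

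Choose $\eta'$ small compared with $\eta$ divided by the largest supremum of the test functions. Apply Hoeffding's inequality to each element of the net, each $S$ and each $\xi_S$. For $K\ge C\log(n/\gamma)$, with probability at least $1-\gamma/2$, every first term is within $\eta\rho/3$ of its mean.

On these events, $Z_{i,S}(\xi)$ differs from $g_i(\xi)$ by at most the right side of (12), whenever $S\supseteq S^*$ and $|S|\le2D$. In (11), the choice $S=S^*$ gives the required lower bound on $\hat g_i(\xi)$. For any $S$, the choice $S'=S^*$ gives the upper bound. ∎

**Lemma 4.** Consider class A or class B.

(i) There are a constant $C_0$ and a map $\Theta$ into the class such that
$$\|\Theta(\hat q)-F\|\le C_0\|\hat q-q(F)\|_\infty$$
for every vector $\hat q$ and every $F$ in the class.

(ii) For every $\eta>0$, there are a finite set $\Xi\subset J$ and a linear map $\ell$ such that
$$\|q(F)-q(F')-\ell(\varphi_F-\varphi_{F'})\|_\infty\le\eta\|F-F'\|$$
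for all $F,F'$ in the class. Each entry of $\ell(g)$ combines a bounded number of values $g_i(\xi)$, $\xi\in\Xi^n$, with coefficients of total absolute value at most $C_1=C_1(\eta)$. In class B, the interval $J$ depends on $\eta$, but $C_0$ does not.

*Proof. Class A, part (ii).* Approximate each Taylor coefficient of $g_i$ by a forward difference quotient with step $h$. Choose the sign of $h$ so that $\Xi=\{0,h,\dots,dh\}\subset J$. Each quotient involves at most $d$ variables. By Lemma 2 and Cauchy's estimates, its error is at most $C|h|\,\|F-F'\|$. Take $|h|$ small.

*Class A, part (i).* This step computes the logarithm on Taylor polynomials, as in [5], while keeping the error independent of $n$. Write $F_i=\sum_\beta f_{i,\beta}x^\beta$ and $DF(0)=\operatorname{diag}(\alpha)$. The coefficients of degree at most $d$ have a known bound, and at most $s=\binom{\Delta+d}{d}$ of them are nonzero in each component.

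The coefficient of $x_i$ in $\varphi_{F,i}$ is $e^{\alpha_iT}$. Clipping its estimate to the known range and taking the logarithm gives $\alpha$ with error at most $C\|\hat q-q(F)\|_\infty$.

For $|\beta|=l\ge2$, variation of constants gives
$$q_{i,\beta}(F)=f_{i,\beta}\int_0^Te^{\alpha_i(T-t)+\langle\beta,\alpha\rangle t}\,dt+q_{i,\beta}(F_{<l}),\tag{13}$$
where $F_{<l}$ is the Taylor polynomial of $F$ of degree less than $l$. The integral is Lipschitz in $\alpha$. It is at least $c>0$, because $\alpha$ is real and bounded.

The last term of (13) is Lipschitz on bounded sets for the norm $\max_i\sum_\beta|f_{i,\beta}|$, uniformly in $n$. Indeed, the $\ell^1$ norm of coefficients is submultiplicative, and each homogeneous part of the flow solves a linear equation forced by the lower ones.

Solve (13) successively for $l=2,\dots,d$. After each degree, clip the new coefficients to their known range and keep the $s$ largest in each component. This at most doubles the maximal error: if a true nonzero coefficient is discarded, then a true zero is kept, and its estimate is at least as large. The estimates remain bounded and sparse, so their error in the norm above is at most $C$ times their maximal error. By induction, all coefficients up to degree $d$ have error at most $C\|\hat q-q(F)\|_\infty$.

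Finally, for each $i$, choose an admissible component whose Taylor coefficients are closest to these estimates in the maximum norm. This at most doubles the error again, and the equivalence of norms gives (i).

*Class B, part (ii).* Variation of constants gives
$$\varphi_{F,i}(\lambda s)=\lambda s_iq_i^0+q_i(s)+R_i(F),$$
$$R_i(F)=\int_0^Te^{-a_i(T-t)}\sum_jw_{ij}\big(\tanh x_j(t)-s_j\big)dt.$$
For both $F$ and $F'$, the solutions satisfy $s_jx_j(t)\ge\lambda e^{-\Lambda T}-2\Lambda T$. They differ by at most $C\lambda\|F-F'\|$. In this region, $\tanh x_j-s_j$ and its derivative are $O(e^{-c\lambda})$. Hence
$$|R_i(F)-R_i(F')|\le C\lambda e^{-c\lambda}\|F-F'\|,$$
with $C,c$ independent of $\lambda$. For the feature $q_i^0$, use $[g_i(2\lambda\mathbf 1)-g_i(\lambda\mathbf 1)]/\lambda$. For $q_i(s)$, use $2g_i(\lambda s)-g_i(2\lambda s)$. Take $\lambda$ large, $\Xi=\{\pm\lambda,\pm2\lambda\}$, and then $J\supset\Xi$.

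*Class B, part (i).* Obtain $a_i$ from $q_i^0$ by clipping and taking the logarithm. Obtain $w_{ij}$ from the change of $q_i(\mathbf 1)$ when the $j$th sign is reversed, and keep the $\Delta$ largest weights in each row. Obtain $b_i$ from $q_i(\mathbf 1)$. Each parameter then has error at most $C\|\hat q-q(F)\|_\infty$. Replace each row by a nearest admissible one. ∎

**Theorem 2.** Fix $T>0$, $I$, $\sigma_{meas}$, and class A or class B. One can choose $\ell$, $D$, the test functions and $C$, with constants independent of $n$, so that the following holds for every $F$ in the class. If $K\ge C\log(n/\gamma)$, then with probability at least $1-\gamma$, for every initial model and every $t$, Algorithm 2 satisfies
$$\|F^{(t)}-F\|\le2^{-t}\|F^{(0)}-F\|+C\sqrt{\frac{\log(n/\gamma)}K}.$$
If $\sigma_{meas}=0$, the last term is absent, and the same random initial states serve for all networks of the class.

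Each iteration requires $K$ integrations of the current model and at most $CKn^C$ further operations. These are arithmetic operations, evaluations of fixed functions, and convex problems of bounded dimension.

*Proof.* Apply Lemma 4(ii) with $\eta=1/(4C_0)$, which fixes $\Xi$ and $C_1$. Then apply Lemma 3 with $\eta=1/(4C_0C_1)$. On its event, for every $F'$ in the class,
$$\|q(F')+\ell(\hat g)-q(F)\|_\infty\le\frac{\|F-F'\|}{2C_0}+C\epsilon_K.$$
Lemma 4(i) gives
$$\|F^{(t+1)}-F\|\le\tfrac12\|F^{(t)}-F\|+C\epsilon_K,$$
and iteration proves the bound.

There are polynomially many features, and each value of (11) involves $O(n^{2D})$ averages. By sparsity, each term of (13) depends on a bounded number of coefficients. The last step of $\Theta$ solves $O(n^\Delta)$ convex problems of bounded dimension for each component. This gives the operation count. ∎

Unlike the cost of Algorithm 1, the exponent of $n$ here depends on $T$.

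## V. Illustrative examples

### A. Sampling beyond the Nyquist bound

Consider
$$\dot x_1=-x_1-\omega\tanh x_2,\qquad\dot x_2=-x_2+\omega\tanh x_1.$$
The linearizations at the origin for $\omega$ and $\omega+2\pi/T$ have the same time-$T$ map. Theorem 2 nevertheless recovers $\omega$, in any given bounded range, from noise-free data in an arbitrarily small square. This is consistent with [4], where an alias need not belong to the library.

### B. A hidden relay

Let $I=[-1,1]$ and $\dot x_1=-x_1$. With linear couplings, the direct link $\dot x_2=-x_2+wx_1$ gives $\mathbb E[y_2\mid x_1]=wTe^{-T}x_1$. The hidden relay
$$\dot x_3=-x_3+x_1,\qquad\dot x_2=-x_2+(2w/T)x_3$$
gives the same conditional mean. If the couplings pass through $\tanh$, the right side of (4) tends to $w$ for the direct link and to $0$ for the relay.

### C. Ecological and polynomial networks

A competitive Lotka–Volterra network
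$$\dot x_i=r_ix_i\Big(1-x_i-\sum_{j\ne i}w_{ij}x_j\Big),\qquad r_i,w_{ij}\ge0,$$
leaves $[0,1]^n$ invariant and has a diagonal Jacobian at the origin. With bounded parameters and in-degree, it belongs to class A. So do networks with linear self-dynamics and sparse, bounded quadratic and cubic interactions, as tested numerically in [1], whenever they leave the cube $J^n$ invariant.

### D. Gene networks with Hill kinetics

Let $\dot x_i=-a_ix_i+H_i(x)$ on the nonnegative orthant, with $I\subset[0,\infty)$, bounded parameters and bounded in-degree. Assume that $H_i\ge0$ is a linear combination, from a fixed finite library, of products of Hill functions $1/(1+x_j^l)$ with integer $l\ge1$. In the variables $z_j=1/(1+x_j)$,
$$\dot z_i=a_iz_i(1-z_i)-z_i^2H_i,\qquad\frac1{1+x_j^l}=\frac{z_j^l}{z_j^l+(1-z_j)^l}.$$
This field is analytic on $[0,1]^n$, leaves that cube invariant, vanishes at $0$, and has a diagonal Jacobian there. The initial $z_j$ are independent with a positive density on an interval. By Theorem 2, every such network is recovered exactly from $O(\log n)$ noise-free pairs, at any sampling period.

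### E. A limit for quadratic networks

Theorem 1(a) uses $O(n^2)$ averages, each known to an accuracy independent of $n$. No such family of bounded observables exists for general quadratic networks. Consider
$$dx_j=x_j\,dt\quad(j\le n),\qquad dz=\mathrm i\,z\sum_jw_jx_j\,dt+dB,\qquad\sum_j|w_j|\le1.\tag{14}$$
Here $z\in\mathbb C$ represents two real states, $B$ is a planar Brownian motion, and $I=[-1,1]$. The next proof adapts the statistical query argument of [21].

**Proposition 2.** Let $T\ge3$ and $s=\lfloor(e^T-1)/(2\pi)\rfloor$. Take any $N$ functions of a snapshot pair, bounded by $1$, and any $\tau>0$. If $15N<\tau^2\binom{n-1}s$, there are two networks (14) with $\|w-w'\|_\infty\ge1/4$ for which all $N$ expectations differ by at most $2\tau$.

*Proof.* Consider the integer vectors $\nu$ with one entry equal to $s$, with $s$ other entries equal to $1$, and with all remaining entries zero. Set $w=\pi\nu/(e^T-1)$. Then $z(T)$ equals $e^{\mathrm i\vartheta_\nu}z(0)$ plus independent Gaussian noise of variance $T$ per coordinate, where $\vartheta_\nu=\pi\langle\nu,x(0)\rangle$.

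Distinct vectors of this family are not parallel. Their angles are therefore pairwise independent and uniform modulo $2\pi$, as their Fourier coefficients show. Let $P_0$ be the law obtained with an independent uniform angle, and let $L_\nu$ be the density of the snapshot law for $\nu$ with respect to $P_0$. The functions $L_\nu-1$ are orthogonal in $L^2(P_0)$. Since $|z(0)|^2\le2$, Jensen's inequality and a Gaussian integral give $\mathbb E_0L_\nu^2\le e^{8/T}<15$.

By Bessel's inequality, each of the $N$ expectations differs from its value under $P_0$ by more than $\tau$ for at most $15/\tau^2$ vectors $\nu$. There are $\binom{n-1}s$ vectors with $\nu_1=s$, and as many with $\nu_2=s$. So each of these two groups contains a vector for which all $N$ deviations are at most $\tau$. Since $s\ge3$, the first weights of these two networks differ by at least $\pi(s-1)/(e^T-1)\ge1/4$. ∎

## VI. Conclusion

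For the network classes studied here, with independent random initial states, slow sampling changes the constants but does not prevent identification. In a $\tanh$ network, a fixed lifting of two measured nodes separates their direct link from all indirect and hidden paths. In the fully measured sparse classes of Section IV, a lifting of the residuals gives an iteration that converges from every initial model and is consistent under measurement noise.

The main open question is the true dependence of the sample complexity on $T$, and on $\varepsilon$ in Theorem 1. Our arguments also do not cover data from a single long trajectory, or Kuramoto networks, which have neither a saturated regime nor, in general, an equilibrium with diagonal Jacobian.

## References

[1] A. Mauroy and J. Goncalves, "Koopman-based lifting techniques for nonlinear systems identification," *IEEE Trans. Automat. Control*, vol. 65, 2020; arXiv:1709.02003.

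[2] S. L. Brunton, J. L. Proctor, and J. N. Kutz, "Discovering governing equations from data by sparse identification of nonlinear dynamical systems," *Proc. Natl. Acad. Sci.*, vol. 113, 2016.

[3] Z. Yue, J. Thunberg, L. Ljung, et al., "Systems aliasing in dynamic network reconstruction: Issues on low sampling frequencies," arXiv:1605.08590.

[4] Z. Zeng, Z. Yue, A. Mauroy, J. Goncalves, and Y. Yuan, "A sampling theorem for exact identification of continuous-time nonlinear dynamical systems," arXiv:2204.14021.

[5] I. Ishikawa, "Finite-dimensional approximations of push-forwards on locally analytic functionals," arXiv:2404.10769.

[6] Y. Meng, R. Zhou, M. Ornik, and J. Liu, "Resolvent-type data-driven learning of generators for unknown continuous-time dynamical systems," arXiv:2411.00923.

[7] Y. Cho and R. Sowers, "Koopman representations for non-vanishing time intervals: An optimization approach and sampling effects," arXiv:2604.11715.

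[8] J. Bento, M. Ibrahimi, and A. Montanari, "Learning networks of stochastic differential equations," in *Proc. NIPS*, 2010.

[9] M. Gong, K. Zhang, B. Schölkopf, D. Tao, and P. Geiger, "Discovering temporal causal relations from subsampled data," in *Proc. ICML*, 2015.

[10] F. Albertini and E. D. Sontag, "For neural networks, function determines form," *Neural Networks*, vol. 6, 1993.

[11] A. Pikovsky, "Reconstruction of chaotic neural network from observed firing rates," arXiv:1604.00619.

[12] D. G. Clark, "Linear equivalence of nonlinear recurrent neural networks," arXiv:2604.23489.

[13] A. J. Wakhloo and S. Mizera, "Connectivity from activity in spiking neural networks," arXiv:2611.21592.

[14] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, vol. 10, 1994.

[15] C. Gouriéroux, A. Monfort, and E. Renault, "Indirect inference," *J. Appl. Econometrics*, vol. 8, 1993.

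[16] A. Bakshi, A. Liu, A. Moitra, and E. Tang, "Structure learning of Hamiltonians from real-time evolution," in *Proc. FOCS*, 2024.

[17] G. Bresler, E. Mossel, and A. Sly, "Reconstruction of Markov random fields from samples: Some observations and algorithms," *SIAM J. Comput.*, vol. 42, 2013.

[18] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT Numer. Math.*, vol. 60, 2020.

[19] V. I. Bogachev, *Gaussian Measures*. American Mathematical Society, 1998.

[20] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Commun. Math. Phys.*, vol. 28, 1972.

[21] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," in *Proc. STOC*, 1994.

[22] H. Sompolinsky, A. Crisanti, and H. J. Sommers, "Chaos in random neural networks," *Phys. Rev. Lett.*, vol. 61, 1988.
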